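# A Short Proof of the Strength Hierarchy of Partial-Ordering Based ILP Models for Vertex Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex coloring problem, the vertices of a graph are to be colored with as few colors as possible so that no edge is monochromatic. Jabrayilov and Mutzel strengthened the partial-ordering based integer linear program POP for this problem to two models, POP1 and POP2, and compared them with the assignment model ASS. They showed that the LP relaxations form the strict hierarchy POP2 ≻ POP1 ≻ ASS ≻ POP, and that POP1 has value at least $2+1/|V|$ on connected non-bipartite graphs. Their proofs combine constraints along odd cycles. We prove both theorems without these cycle computations. The lower bound follows by sorting the vertices by their LP values, since a large gap in the sorted list would give a 2-coloring. The hierarchy does not need this bound: two one-line estimates on a triangle replace it and both cycle lemmas.

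## 1 Introduction

A coloring of a graph $G=(V,E)$ gives each vertex a color so that the two ends of every edge differ. The least possible number of colors is the *chromatic number* $\chi(G)$, and computing it is NP-hard [4]. Many exact algorithms rest on integer linear programming (ILP); see the survey [7].

We are concerned with two families of compact ILP models. The *assignment* model ASS [8] records whether a vertex has color $i$. The *partial-ordering* model POP [5] records whether its color is larger than $i$, and the hybrid model POPH [5] uses both kinds of variables. The partial-ordering approach has also been used for equitable coloring [9], and for bandwidth coloring and SAT encodings [3].

Jabrayilov and Mutzel [6] introduced the strengthened models POP1 and POP2 and their hybrid versions. Their main theorem [6, Theorem 9] orders all seven models by the strength of their LP relaxations. Its proof rests on three results:

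- a lower bound for POP1 in terms of an odd closed walk through a chosen vertex $q$, with different linear combinations of constraints for triangles and for longer walks [6, Lemma 2];
- the bound $2+1/|V|$, obtained by joining $q$ to an odd cycle and estimating the length of the resulting walk [6, Theorem 3];
- a second odd-cycle bound, for POP2 [6, Lemma 4].

We know of no other proof of these results.

*Our contribution.* We give simpler, self-contained proofs of both theorems of [6].

- We prove the bound $2+1/|V|$ by a pigeonhole argument (Theorem 3). It needs no odd cycle, no length estimate and no case distinction.
- We prove the full hierarchy (Theorem 7) independently of that bound. The three results listed above are replaced by Lemma 4, whose proof consists of two short chains of inequalities.

Several ingredients are taken from earlier work and verified again here. Lemma 1, the substitution in Lemma 6, and the fractional points and elementary comparisons in Theorem 7 come from [6], which attributes the point for ASS to [7]. The POP2 estimate in Lemma 4 is a shortened form of the one in [6, Lemma 4]. Lemma 2 is a quantitative form of the folklore fact that a connected non-bipartite graph has a connected neighborhood graph, in which vertices are joined if they have a common neighbor (see [1] for this notion). Cutting a sorted vector at a threshold to find a bipartition is familiar from spectral graph theory [2, 10]. What is new is the use of this idea in place of the cycle computations, and the separation of the hierarchy from the general bound.

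*Outline.* Section 2 fixes the notation and Section 3 recalls the models. Section 4 contains the proofs.

## 2 Notations

We write $[k]=\{1,\dots,k\}$ and $n=|V|$. An edge $\{u,v\}$ is written $uv$, and $N(v)$ is the neighborhood of $v$. An *instance* consists of a connected simple graph $G$, an integer $H\ge\chi(G)$, and a vertex $q\in V$.

For a model $M$, let $\nu(M)$ be the optimal value of its LP relaxation, in which every binary variable ranges over $[0,1]$. As in [6], $M$ is *stronger* than $M'$ if $\nu(M)\ge\nu(M')$ on every instance. If, in addition, the inequality is strict on some instance, then $M$ is *strictly stronger* and we write $M\succ M'$. We write $M=M'$ if the two values agree on every instance.

In [6], the models are given the value 1 on the one-vertex graph, so this graph does not affect any comparison. (For ASS this must be read as a convention, since without edges nothing forces $w_1>0$ below.) We therefore assume that $G$ has an edge. In particular, $n\ge2$ and $H\ge2$.

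## 3 Assignment and partial-ordering based models

All variables in this section are binary.

### 3.1 The assignment model

The variable $x_{v,i}$ indicates that vertex $v$ has color $i$, and $w_i$ indicates that color $i$ is used. The model **ASS** minimizes $\sum_{i=1}^H w_i$ subject to

$$\textstyle\sum_{i=1}^H x_{v,i}=1\qquad\text{for all }v\in V,\tag{1}$$

$$x_{u,i}+x_{v,i}\le w_i\qquad\text{for all }uv\in E,\ i\in[H],\tag{2}$$

$$\textstyle w_i\le\sum_{v\in V}x_{v,i}\qquad\text{for all }i\in[H],\tag{3}$$

$$w_1\ge w_2\ge\dots\ge w_H.\tag{4}$$

### 3.2 The pure partial-ordering models

For $i\in[H]$, the variable $g_{i,v}$ indicates that the color of $v$ is larger than $i$. We put $g_{0,v}=1$ and use the abbreviation

$$x_{v,i}=g_{i-1,v}-g_{i,v}\qquad\text{for all }v\in V,\ i\in[H].\tag{5}$$

Each partial-ordering model minimizes $1+z$, where $z=\sum_{i=1}^H g_{i,q}$, and contains the constraints

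$$g_{1,v}\ge g_{2,v}\ge\dots\ge g_{H,v}=0\qquad\text{for all }v\in V,\tag{6}$$

$$g_{i,v}\le g_{i,q}\qquad\text{for all }v\in V,\ i\in[H].\tag{7}$$

The model **POP** consists of (6), (7) and

$$x_{u,i}+x_{v,i}\le1\qquad\text{for all }uv\in E,\ i\in[H].\tag{8}$$

In [6], POP also has variables $l_{v,i}$. Its equations fix them to $l_{v,i}=1-g_{i-1,v}$, and eliminating them gives the form above without changing the relaxation.

The model **POP1** consists of (6), (7) and

$$x_{u,1}+x_{v,1}\le g_{1,q}\qquad\text{for all }uv\in E,\tag{9}$$

$$x_{u,i}+x_{v,i}\le g_{i-1,q}\qquad\text{for all }uv\in E,\ i=2,\dots,H.\tag{10}$$

The model **POP2** is POP1 together with

$$g_{i,v}\le g_{i+1,q}\qquad\text{for all }v\in N(q),\ i\in[H-1].\tag{11}$$

### 3.3 The hybrid models

The models **POPH**, **POPH1** and **POPH2** arise from POP, POP1 and POP2 by treating the $x_{v,i}$ as variables and (5) as constraints. Of (6), the models POPH1 and POPH2 keep only the equations $g_{H,v}=0$.

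## 4 Polyhedral Results

Given a feasible point $g$ of the relaxation of POP1 or POP2, we write $f(v)=g_{1,v}\in[0,1]$. We first confine the sums of $f$ over the edges to an interval.

**Lemma 1.** *Every feasible point of the relaxation of POP1 satisfies*

$$2-f(q)\ \le\ f(u)+f(v)\ \le\ z\qquad\text{for all }uv\in E.\tag{12}$$

*Proof.* The left inequality is (9), because $x_{v,1}=1-f(v)$. The right inequality is the sum of (10) over $i=2,\dots,H$, because $\sum_{i=2}^H x_{v,i}=f(v)$ and $g_{H,q}=0$. ∎

### 4.1 Dual Bound of POP1

The next lemma says that on a connected non-bipartite graph, a function with nearly constant edge sums is itself nearly constant.

**Lemma 2.** *Let $G$ be connected with $\chi(G)>2$, and let $f\colon V\to\mathbb R$. If all sums $f(u)+f(v)$ with $uv\in E$ lie in an interval of length $\Delta$, then $\max f-\min f\le(n-1)\Delta$.*

*Proof.* Subtracting two edge sums shows that

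$$|f(u)-f(w)|\le\Delta\qquad\text{whenever }uv,vw\in E.\tag{13}$$

Suppose the claim fails, and sort the vertices by $f$. Then one of the $n-1$ gaps between consecutive values exceeds $\Delta$. Color the vertices below this gap blue and those above it red.

By (13), all neighbors of any one vertex have the same color. Hence an edge that shares an end with a red–blue edge is itself red–blue. Since $G$ is connected, there is a red–blue edge, and the property spreads from it to every edge. So $\chi(G)\le2$, a contradiction. ∎

**Theorem 3** ([6, Theorem 3])**.** *If $G$ is connected and $\chi(G)>2$, then*

$$\nu(\mathrm{POP1})\ge2+\frac1{|V|}.$$

*Proof.* Take a feasible point and a neighbor $v$ of $q$. By (12), we have $f(v)\le z-f(q)$, and Lemma 2 applies with $\Delta=z+f(q)-2$. Thus

$$2f(q)-z\ \le\ f(q)-f(v)\ \le\ (n-1)\bigl(z+f(q)-2\bigr).$$

Rearranging, and using $n\ge3$ and $f(q)\le1$, we get

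$$nz\ \ge\ 2(n-1)-(n-3)f(q)\ \ge\ n+1.$$

Hence $1+z\ge2+1/n$. ∎

### 4.2 Dual Bounds of POP1 and POP2 on a Triangle

**Lemma 4.** *If $q$ lies in a triangle, then $\nu(\mathrm{POP1})\ge 7/3$ and $\nu(\mathrm{POP2})\ge 5/2$.*

*Proof.* Let $q,a,b$ be the triangle, and note that $H\ge3$. For a feasible point, put $s_i=g_{i,a}+g_{i,b}$. The left inequality of (12) for the edge $ab$ says that $f(q)+s_1\ge2$.

For POP1, summing the right inequality of (12) over the three edges of the triangle gives

$$3z\ \ge\ 2\bigl(f(q)+s_1\bigr)\ \ge\ 4.$$

For POP2, we have $2g_{2,q}\ge s_1$ and $2g_{3,q}\ge s_2$ by (11). Also $s_2\ge s_1-f(q)$, by (10) for the edge $ab$ and $i=2$. Therefore

$$2z\ \ge\ 2f(q)+s_1+s_2\ \ge\ f(q)+2s_1\ \ge\ 4-f(q)\ \ge\ 3.$$

The claims follow, since the objective value is $1+z$. ∎

**Remark 5** (longer cycles)**.** The odd-cycle bounds [6, Lemmas 2 and 4] are not needed here, but they follow as well. Let $q,v_1,\dots,v_{2k},q$ be a closed walk. For $k=1$, the bounds are those of Lemma 4. For $k\ge2$, applying (13) along $q,v_2,v_4,\dots,v_{2k}$ gives $f(q)-f(v_{2k})\le k\Delta$. The calculation in Theorem 3, with $v=v_{2k}$ and with $k+1$ in place of $n$, then gives $\nu(\mathrm{POP2})\ge\nu(\mathrm{POP1})\ge2+1/(k+1)$.

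### 4.3 Strength-relationship

This subsection does not use Section 4.1 or Remark 5.

**Lemma 6.** $\mathrm{POP}=\mathrm{POPH}$, $\mathrm{POP1}=\mathrm{POPH1}$ *and* $\mathrm{POP2}=\mathrm{POPH2}$.

*Proof.* If $g$ is feasible for a pure relaxation, then the numbers $x_{v,i}$ defined by (5) lie in $[0,1]$ by (6). So $(g,x)$ is feasible for the hybrid relaxation. Conversely, if $(g,x)$ is feasible for a hybrid relaxation, then (5) and $x\ge0$ imply the inequalities in (6). So $g$ is feasible for the pure relaxation. In both directions the objective value is unchanged. ∎

**Theorem 7** ([6, Theorem 9])**.** *The seven models are ordered as follows:*

$$\mathrm{POP2}=\mathrm{POPH2}\ \succ\ \mathrm{POP1}=\mathrm{POPH1}\ \succ\ \mathrm{ASS}\ \succ\ \mathrm{POP}=\mathrm{POPH}.$$

*Proof.* The equalities are Lemma 6. We first show that every instance satisfies

$$\nu(\mathrm{POP})\le\tfrac32<2=\nu(\mathrm{ASS})\le\nu(\mathrm{POP1})\le\nu(\mathrm{POP2}).\tag{14}$$

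For every vertex $v$, put $x_{v,1}=x_{v,2}=\frac12$ and $x_{v,i}=0$ for $i>2$. With $g_{1,v}=\frac12$ and $g_{i,v}=0$ for $i>1$, this is a feasible point of POP of value $\frac32$. With $w_1=w_2=1$ and $w_i=0$ for $i>2$, it is a feasible point of ASS of value 2. The latter is optimal: summing (2) over $i$ for one edge and using (1) gives $\sum_i w_i\ge2$. In POP1, (12) gives $z\ge2-f(q)\ge1$, so $\nu(\mathrm{POP1})\ge2$. Finally, POP2 only adds constraints to POP1. This proves (14).

It remains to find an instance on which the last two inequalities of (14) are strict. Take $G=K_4$ and $H=4$. The following table defines a point $g$, where $v$ stands for each vertex other than $q$ and all values are multiplied by 5.

| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $g_{i,q}$ | 4 | 2 | 1 | 0 |
| $g_{i,v}$ | 3 | 1 | 0 | 0 |
| $x_{q,i}$ | 1 | 2 | 1 | 1 |
| $x_{v,i}$ | 2 | 2 | 1 | 0 |
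| right-hand side of (9) or (10) | 4 | 4 | 2 | 1 |

The first two rows satisfy (6) and (7). In each column, both $x_{q,i}+x_{v,i}$ and $2x_{v,i}$ are at most the last entry. So the point is feasible for the relaxation of POP1, and its value is $1+\frac75$. Since $q$ lies in a triangle, Lemma 4 yields

$$\nu(\mathrm{ASS})=2<\tfrac73\le\nu(\mathrm{POP1})\le\tfrac{12}5<\tfrac52\le\nu(\mathrm{POP2}).$$

Both inequalities are therefore strict on this instance. ∎
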